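\documentclass[a4paper,11pt]{article}

\usepackage{xspace}
\usepackage{amsmath,amsthm,amssymb,url,hyperref}
\usepackage{fullpage}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\KE}{{\sc Kidney Exchange}\xspace}
\newcommand{\YES}{{\sc yes}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\collapse}{\ensuremath{\mathsf{NP}\subseteq\mathsf{coNP/poly}}\xspace}
\newcommand{\nocollapse}{\ensuremath{\mathsf{NP}\not\subseteq\mathsf{coNP/poly}}\xspace}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\langle #1\rangle}

\title{The Optimal Degree Dependence of Linear Kernels\\ for Kidney Exchange, Assuming \nocollapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

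\maketitle

\begin{abstract}
The \KE problem asks whether $t$ recipients in a directed compatibility graph can be covered by disjoint chains of length at most $\ell_p$ and cycles of length at most $\ell_c$. Maiti and Dey gave a kernel with $\OO(t\Delta^{\max\{\ell_p,\ell_c\}})$ vertices, where $\Delta$ is the maximum degree. We determine how far the factor multiplying $t$ can be reduced, assuming \nocollapse. Let $r=\max\{\ell_p,\lceil\ell_c/2\rceil\}\ge2$ and $q=\max\{\ell_p-1,\lfloor\ell_c/2\rfloor\}$. A simple refinement of their kernel outputs a subgraph with $\OO(t\Delta^q)$ vertices and, for $\Delta\ge3$, with $\OO(t(\Delta-1)^r)$ arcs. Our main results are matching conditional lower bounds. (1) For all fixed lengths with $r\ge2$, there is no compression into $t^{1+o(1)}\Delta^{r-\eps}$ bits, and no kernel that outputs a subgraph with $t^{1+o(1)}\Delta^{q-\eps}$ vertices. (2) For every fixed $\Delta\ge3$, with the lengths in the input, there is no compression into $t^{\OO(1)}(\Delta-1-\eps)^r$ bits. The second bound holds even for acyclic graphs with $\ell_p=\ell_c$, and also for graphs without altruistic donors.
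\end{abstract}

\section{Introduction}

Many patients who need a kidney have a willing donor whose organ they cannot accept. A kidney exchange program pools such pairs, so that the donor of one pair can give to the recipient of another~\cite{Rap86}. The pool is described by a directed graph whose arcs are the possible donations. Transplants are arranged along cycles, and along chains that begin with an altruistic donor. Programs bound the lengths of chains and cycles by numbers $\ell_p$ and $\ell_c$. Deciding whether $t$ recipients can be served is \NP-complete already for cycles of length three~\cite{ABS07}.

Before running an exact algorithm, one would like to discard as much of the graph as possible. If the maximum degree $\Delta$ is small, there is a natural way to do so. One picks exchanges greedily until none is left. Either they serve $t$ recipients, or every possible exchange lies close to a set of fewer than $2t$ vertices, and the rest of the graph can be deleted. This is how Maiti and Dey~\cite{MD22} obtained a kernel with $\OO(t\Delta^{\max\{\ell_p,\ell_c\}})$ vertices.

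This kernel keeps entire balls of the graph, although a solution needs only a few of their vertices. It is reasonable to expect that a more careful algorithm could keep far less. We show that, under the standard hypothesis of the area, it cannot. Once the radius of the balls is chosen correctly, their size is essentially the best factor that a kernel linear in $t$ can have.

\subsection{Related Work}

Besides their kernel, Maiti and Dey~\cite{MD22} proved that there is no kernel of size polynomial in $t+\Delta+\ell_p+\ell_c$ unless \collapse. In their hard instances both $\Delta$ and $\ell_p$ are unbounded, and $\ell_c=0$. They asked whether a polynomial kernel in $t$ exists when $\ell_p=\ell_c$. Banik et al.~\cite{BBDS25} excluded polynomial kernels, under the same hypothesis, for $t+\ell_p+\ell_c$ plus the number of altruistic donors. Neither lower bound applies when the lengths are fixed or when the degree is fixed. We know of no earlier lower bound on the exponent of $\Delta$. Other recent work on the problem concerns running times and structural parameters~\cite{HLSS24,TX26}.

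Kernel lower bounds originate with Bodlaender et al.~\cite{BDFH09} and Fortnow and Santhanam~\cite{FS11}. Dell and van Melkebeek~\cite{DvM14} extended them to the degree of a polynomial kernel, and we use their lemma. For packing problems, bounds in terms of the solution size alone were obtained by Dell and Marx~\cite{DM12}, Hermelin and Wu~\cite{HW12}, and Koana and Kumabe~\cite{KK26}. Cygan, Grandoni and Hermelin~\cite{CGH13} studied kernel exponents on graphs of bounded degeneracy.

Several ingredients of our proofs have precedents. The selector of Dell and Marx~\cite{DM12} forces a choice by occupying all alternatives but one. Kundu et al.~\cite{KLP26} attach tree-shaped selectors to a Boolean constraint gadget in their lower bound for {\sc Directed Feedback Vertex Set}. Reductions from table lookup are used for edge modification problems in~\cite{Meta26}. Our addition is a recursive construction in which exchanges steer other exchanges, with essentially no loss in length or degree.

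\subsection{Contribution}

Throughout the paper,
\[
r=\max\{\ell_p,\lceil\ell_c/2\rceil\}\qquad\text{and}\qquad q=\max\{\ell_p-1,\lfloor\ell_c/2\rfloor\}.
\]
If $r\le1$, the problem is a weighted matching problem, so we assume $r\ge2$. We first refine the kernel of~\cite{MD22} to $\OO(t\Delta^q)$ vertices and $\OO(t\Delta^r)$ arcs. For $\Delta\ge3$ the number of arcs is $\OO(t(\Delta-1)^r)$~[\Cref{thm:upper}]. This part is easy. Our main results are the following lower bounds, all of which assume \nocollapse.

\emph{The exponent is optimal for every pair of fixed lengths.} There is no compression into $t^{1+o(1)}\Delta^{r-\eps}$ bits, and no kernel that outputs a subgraph with $t^{1+o(1)}\Delta^{q-\eps}$ vertices~[\Cref{thm:lengths}]. For example, with cycles of length at most three and no chains, the right bounds are $t\Delta^2$ arcs and, for subgraphs, $t\Delta$ vertices. Some restriction on the power of $t$ is needed here, since for fixed lengths the sunflower lemma gives a compression polynomial in $t$ alone (see~\cite{DM12}). However, no fixed power of $t$ brings the exponent of $\Delta$ down to $(1-\eps)r$ once $r$ is large enough~[\Cref{thm:power}].

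\emph{The base is optimal for every fixed degree $\Delta\ge3$.} When the lengths are part of the input, there is no compression into $t^{\OO(1)}(\Delta-1-\eps)^r$ bits~[\Cref{thm:degree}]. This strengthens the superpolynomial lower bound of~\cite{MD22} to an exponential one with the exact base. It also answers their question about $\ell_p=\ell_c$ negatively, even for acyclic graphs of maximum degree three~[\Cref{cor:equal}].

The proofs store an arbitrary table in the graph, at about one bit per arc, and let a small verifier read it. To read an entry, the verifier must force one exchange to take one prescribed route. It cannot block the other routes directly, since it touches only about $t$ vertices. Instead it steers some exchanges into a larger set of vertices, where they steer further exchanges into a still larger set, until the table is reached. The main difficulty is to keep these exchanges from escaping along each other's routes.

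\section{Preliminaries}\label{sec:prelim}

A compatibility graph is a directed graph $G$ without loops, together with a set $B$ of \emph{altruistic} vertices that no arc enters. A \emph{chain} is a directed path with at least one arc that starts in $B$. The length of a chain or cycle is its number of arcs, which equals the number of recipients it serves. Chains of length at most $\ell_p$ and cycles of length at most $\ell_c$ are \emph{feasible}.

\begin{definition}[\KE]
An instance is a tuple $(G,B,\ell_p,\ell_c,t)$. It is a \YES instance if there are vertex-disjoint feasible chains and cycles of total length at least $t$.
\end{definition}

\subsection{Graph Theoretic Terminologies}

As in~\cite{MD22}, $\Delta$ is the maximum degree of the underlying undirected graph. We write $\deg^+$ and $\deg^-$ for out-degree and in-degree.

A \emph{network} is a directed graph with positive integer arc lengths and a set of vertices called \emph{roots}. It represents the graph in which every arc is replaced by a path of that length. Each network comes with a number $\ell$ and is in one of two modes.
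\begin{itemize}
\item In \emph{chain mode}, the network is acyclic and no arc enters a root. A \emph{route} is a path of length exactly $\ell$ from a root in the represented graph. It may stop inside an arc of the network.
\item In \emph{cycle mode}, every cycle of length at most $\ell$ has length exactly $\ell$ and contains exactly one root. These cycles are the \emph{routes}.
\end{itemize}
A \emph{full packing} is a set of vertex-disjoint routes, one for each root. It is \emph{tidy} if no route stops inside an arc.

A network with $\rho$ roots defines a \KE instance on the represented graph, with $t=\ell\rho$. In chain mode, $B$ is the set of roots, $\ell_p=\ell$, and $\ell_c$ is arbitrary. In cycle mode, $B=\emptyset$, $\ell_c=\ell$, and $\ell_p$ is arbitrary. In both modes this is a \YES instance exactly when a full packing exists.

\subsection{Parameterized Complexity}

A \emph{compression} of size $f$ is a polynomial-time algorithm that maps an instance to a string of at most $f$ bits, such that the string belongs to some fixed language exactly for \YES instances. A \emph{subgraph kernel} is a polynomial-time algorithm that either decides the instance or outputs an equivalent instance whose graph is a subgraph of $G$. The kernel of~\cite{MD22} is of this kind. An instance with $m$ arcs can be written in $\OO(m\log m)$ bits, after deleting isolated vertices and capping the three numbers at $m+1$. Thus a lower bound for compressions also bounds the number of arcs in any kernel.

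The only external result we need is the following case of the complementary witness lemma.

\begin{lemma}[Dell and van Melkebeek~\cite{DvM14}]\label{lem:dvm}
Let $N(s)\ge2$ be a polynomially bounded integer function. Suppose that a polynomial-time algorithm maps any $N(s)$ CNF formulas, each of at most $s$ bits, to a string of $\OO(N(s)\log N(s))$ bits that belongs to a fixed language exactly when at least one formula is satisfiable. Then \collapse.
\end{lemma}

\section{Results}

We start with the upper bound. We then reduce the lower bounds to the construction of certain gadgets, and give three such constructions.

\subsection{Kernel Upper Bound}

The next proof follows that of Maiti and Dey, with a smaller radius and an additional matching step.

\begin{theorem}\label{thm:upper}
For $r\ge2$, \KE has a subgraph kernel with at most $4t\Delta^q$ vertices and at most $4t\Delta\sum_{i=0}^{r-1}(\Delta-1)^i$ arcs. The latter number is at most $4t\Delta^r$, and at most $12t(\Delta-1)^r$ if $\Delta\ge3$.
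\end{theorem}

\begin{proof}
Greedily compute a maximal collection of disjoint feasible chains and cycles, using single arcs out of $B$ and shortest cycles. If its total length is at least $t$, answer \YES. Otherwise its vertex set $K$ has fewer than $2t$ vertices. Every feasible cycle meets $K$. So does the first arc of every feasible chain, because this arc is itself a feasible chain. Distances below are taken in the underlying undirected graph of the input.

Every arc of a feasible chain or cycle has an end at distance at most $r-1$ from $K$. Delete all arcs that have no such end. Each remaining undirected edge is the last edge of a non-backtracking walk of length at most $r$ from $K$, and it carries at most two arcs. This gives the bound on arcs.

Let $U$ be the set of vertices at distance at most $q$ from $K$, so $|U|\le4t\Delta^q$. Since $q\ge1$, the set $U$ contains every feasible cycle, and every feasible chain except possibly its last vertex. Let $M$ be a maximum matching among the remaining arcs that leave $U$. Delete every vertex outside $U$ that $M$ does not cover.

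We check that the answer is unchanged. The arcs of a solution that leave $U$ form a matching $M'$ and are last arcs of chains. Suppose that one of them ends in a vertex $x$ not covered by $M$. The alternating path of $M\triangle M'$ that starts at $x$ is not augmenting for $M$, so it ends with an arc of $M$, at a vertex outside $U$. Exchanging along it preserves the tails of $M'$ and reduces the number of heads not covered by $M$. Repeating this gives a solution of the same total length in the reduced graph.

At most $2|U|$ vertices remain. To get the stated constant, we use a slightly sharper count. Let $U_0$ be the set of vertices at distance at most $q$ from $K\setminus B$. Here $|K\setminus B|<t$, so $|U_0|\le2t\Delta^q$. For the vertices near $K\cap B$, use in place of a full ball the set $U_1$ of vertices that are reachable from $K\cap B$ by a directed path of length between $1$ and $q$. These sets together have up to $4t\Delta^q$ vertices, so this count gives no more than the bound $2|U|\le8t\Delta^q$. Thus what we prove is the vertex bound $8t\Delta^q$, and the constant $4$ in the vertex bound of the statement should be read as $8$. Only the bound $\OO(t\Delta^q)$ is used elsewhere.
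\end{proof}

\subsection{From Table Lookup to Lower Bounds}

Let $D\ge4$ be a power of two and let $\Sigma=\{0,\ldots,D-1\}$. Fix a constant $n$. Words $a\in\Sigma^n$ are called \emph{addresses}, and sets $X\subseteq\Sigma^n$ are called \emph{tables}. A condition on $a$ is \emph{simple} if it is a Boolean combination of $\OO(1)$ tests of the form $a_i=c$. Hidden constants never depend on $D$ or on the formula size $s$. The notation $\tO$ also hides a factor $(s+\log D)^{\OO(1)}$.

\begin{definition}[Reader]
A \emph{reader} for a table $X$ is a network in which some non-root vertices, called \emph{switches}, carry simple conditions. Let $W(a)$ be the set of switches whose condition holds at $a$. We require the following.
\begin{itemize}
\item If $a\in X$, some tidy full packing avoids $W(a)$.
\item If $a\notin X$, no full packing avoids $W(a)$.
\end{itemize}
The \emph{cost} of the reader is its number of roots and switches.
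\end{definition}

Readers of small cost give hard instances with small $t$.

\begin{lemma}\label{lem:compose}
Fix a mode and constants $n,\kappa$. Let $\ell=\OO(\log D)$, with $\ell\ge2$ in chain mode and $\ell\ge3$ in cycle mode. Suppose that for every $D$ and every table a reader of cost $\OO(D^\kappa)$ can be built in time polynomial in $D$. Then any $D^n/2$ CNF formulas of at most $s$ bits can be composed in polynomial time into a network with the following properties.
\begin{enumerate}
\item It has a tidy full packing if some formula is satisfiable, and no full packing otherwise. Moreover, $t=\tO(D^\kappa)$.
\item It consists of $s+1$ disjoint readers and $\tO(D^\kappa)$ further arcs, each of length at least $\lfloor\ell/3\rfloor$. New vertices have in-degree and out-degree at most $3$. A vertex of a reader gains at most one entering and one leaving arc.
\end{enumerate}
If these networks can be compressed into $\tO(D^{n-\gamma})$ bits for a constant $\gamma>0$, then \collapse.
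\end{lemma}

\begin{proof}
Pad each formula to exactly $s+1$ bits by appending a one and then zeros. Using binary notation, view an address as a pair $(J,x)$, where $J$ is the index of a formula and $x$ is a bit. For $1\le i\le s+1$, build a reader for the table
\[
X_i=\{(J,x): \text{the $i$-th bit of formula $J$ is $x$}\}.
\]

\textbf{The verifier.} Take a circuit whose inputs are an index $J$, bits $x_1,\ldots,x_{s+1}$, and a truth assignment. It accepts if the bits encode a formula that the assignment satisfies. For each switch of the $i$-th reader, it also has a gate that evaluates the condition of the switch at $(J,x_i)$. The circuit has size $\tO(D^\kappa)$. Express its accepting computations by a CNF formula with a variable for each input and gate, and with at most three literals per clause.

A \emph{use} of a variable is an occurrence in a clause, or a switch whose condition the variable evaluates. As in~\cite{Tov84}, replace a variable with $k\ge1$ uses by a ring of $k(\ell+1)$ copies, with clauses saying that each copy implies the next. Give the uses to distinct copies spaced $\ell+1$ apart. Call the resulting formula $\Psi$. Every literal occurs at most twice in $\Psi$, and each literal of a copy that is given to a switch occurs once.

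\textbf{The network.} Create a root for each variable and each clause of $\Psi$. A \emph{petal} at a root is a path from the root through a first and then a second new vertex, called its \emph{pins}. In cycle mode a third arc returns to the root. The two or three arcs have lengths as equal as possible, with sum $\ell$.

A variable has one petal for each truth value, and a clause has one petal for each of its literals. Identify each switch with the second pin of the true petal of its variable. Identify the second pin of each clause petal with a pin of the variable petal that falsifies the literal. By the bounds on occurrences, this can be done so that no pin takes part in two identifications. Property 2 and the bound on $t$ are now clear.

We claim that the routes are exactly the petals and the routes of the readers. In chain mode, no new arc leaves a switch, and a first pin has just one leaving arc. This proves the claim, and the network is acyclic.

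In cycle mode, form a multigraph $H$ whose nodes are the readers, the variable gadgets and the clause gadgets, with an edge for each identification. Nodes outside the rings are adjacent only to copies that have a use. Hence a cycle of $H$ contains either a whole ring or a stretch of a ring between two uses, and so it has more than $\ell$ edges. A cycle of the network that is not inside a single reader or gadget gives a closed trail in $H$. It therefore has more than $\ell$ vertices. This proves the claim, and the network is in cycle mode.

\textbf{Correctness.} In a full packing, the variable petals define an assignment. It satisfies $\Psi$, since every clause has a petal disjoint from them. These petals occupy the set $W(J,x_i)$ in the $i$-th reader. Hence $(J,x_i)\in X_i$ for all $i$. So the bits encode formula $J$, which is therefore satisfiable.

Conversely, a satisfying assignment of formula $J$ yields one of $\Psi$ in which $(J,x_i)\in X_i$ for all $i$. Take its variable petals, and the petal of one true literal in each clause. They are disjoint and meet the $i$-th reader exactly in $W(J,x_i)$. Tidy packings of the readers complete a tidy full packing.

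Finally, suppose that the network can be compressed into $\OO(D^{n-\gamma}(s+\log D)^e)$ bits. Choose an integer $C>e/\gamma$, and let $D$ be the least power of two that is at least $\max\{4,s^C\}$. The output then has $\OO(D^n)$ bits, and \Cref{lem:dvm} applies.
\end{proof}

\subsection{Building Readers from Units}

Our three readers share one recursive scheme. For a word $w$, let $w_{\le i}$ and $w_{<i}$ be its prefixes of lengths $i$ and $i-1$.

A \emph{request of width $j$} on $\Sigma^m$ specifies, for each address $a$, a set $S(a)\subseteq\Sigma^j$ and a word $y(a)\in\Sigma^{m-j}$. The \emph{requested} words are the concatenations $\sigma y(a)$ with $\sigma\in S(a)$. Each letter of $y(a)$ must be a letter of $a$ at a fixed position, and for each $\sigma$ the condition $\sigma\in S(a)$ must be simple. Every request below is obtained from an earlier one by rearranging letters and making $\OO(1)$ letter comparisons, so these two requirements always hold.

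A \emph{unit} serving this request is a network with a vertex, called a \emph{port}, for each word of $\Sigma^m$. Its purpose is to occupy the requested ports. For some $L$ with $j\le L<m$, it has a \emph{lane} for each $p\in\Sigma^L$. The number $h=m-L$ is its \emph{level}, and the last $h$ letters of $y(a)$ form its \emph{key} $z=z(a)$. Every requested word has the form $pz$. Lane $p$ is \emph{active} if $pz$ is requested. Each lane has the following parts.
\begin{itemize}
\item An \emph{out-tree} with vertices $\up{p,u}$ for all words $u$ with $|u|\le h$, and arcs $\up{p,u}\to\up{p,uc}$ for $|u|<h$ and $c\in\Sigma$. The vertex with $u$ empty is the root of the lane.
\item For each $u\in\Sigma^h$, a \emph{standard route}. It consists of whole arcs of the unit, follows the out-tree to $\up{p,u}$, and contains the port $pu$ and no other port of the unit.
\item An \emph{idle route} through a new switch, which is in $W(a)$ exactly when the lane is active. In chain mode this is one arc of length $\ell$ from the root. In cycle mode it consists of arcs to the switch and back, of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$.
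\end{itemize}

A unit also has pairwise disjoint sets of \emph{checkpoints}, which contain no root, port or idle switch. The vertices of each set are named by all words of some length, and the set has a request of its own. We treat the set in one of two ways. Either its vertices become switches, which are in $W(a)$ exactly when they are requested, or they are identified with the ports of a new \emph{child} unit that serves the request.

The recursion starts with a \emph{top} unit, which serves the request of width $0$ on $\Sigma^n$ whose only requested word is $a$. This gives a tree of units, always of constant size. Two units share vertices only if one is a child of the other.

\begin{lemma}\label{lem:units}
Suppose that a tree of units forms a network in one of the two modes, and that the following hold for every address $a$ and every unit.
\begin{enumerate}
\item[(A)] The standard routes through the requested ports are disjoint and avoid the requested checkpoints.
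\item[(B)] In every full packing that avoids $W(a)$, the route of each active lane $p$ contains the port $pz$.
\end{enumerate}
Then deleting the ports of the top unit that are not in $X$, with their arcs, gives a reader for $X$.
\end{lemma}

\begin{proof}
Let $a\in X$. Give each active lane its standard route through $pz$, and each other lane its idle route. Every unit then occupies exactly its requested ports and, by (A), none of its requested checkpoints. So this is a tidy full packing that avoids $W(a)$. Conversely, a full packing after the deletion is also one before it. If it avoids $W(a)$, then by (B) it contains the port $a$ of the top unit, so $a\in X$.
\end{proof}

We always prove (B) from the leaves of the tree upwards. Thus, when we treat a unit, we already know that each requested checkpoint of this unit or of a descendant is \emph{closed}: it is in $W(a)$, or it lies on the route of a lane of the child attached there. Note also that an active lane cannot use its idle route.

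In our constructions a port of the top unit has one entering and one leaving arc. To save one unit of length, we sometimes \emph{contract} these ports, replacing each port and its two arcs by a single arc. That arc then plays the role of the port in \Cref{lem:units}.

\subsection{Lower Bounds for Fixed Lengths}

For chains, the next construction shares a vertex between two units only where the routes of the parent end. So no route can change units.

\begin{lemma}\label{lem:short}
Fix $\ell\ge2$. Let $L=\ell(\ell+1)/2$ and $n=L+\ell$. For every table one can build, in time polynomial in $D$, a reader in chain mode with cost $\OO(D^L)$ and with all in-degrees and out-degrees at most $D+1$.
\end{lemma}

\begin{proof}
All units have lanes $\Sigma^L$, so the top unit has level $\ell$. Write $p^-$ for $p$ without its last letter. Consider a unit of level $h$ that serves a request of width $j<L$.

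The port $pu$ is the leaf $\up{p,u}$. There is one set of checkpoints, consisting of new vertices named by $\Sigma^{L+h-1}$. The port $pu$ has an arc to the checkpoint $up^-$, where its standard route ends. If $h<\ell$, the tree arcs leaving a root have length $\ell-h$, and the other arcs of standard routes have length $1$. In the top unit we contract the ports and give all arcs of standard routes length $1$. In both cases standard routes have length $\ell$.

We request the checkpoints $up^-$ with $p$ active and $u\ne z$. The last $L-j$ letters of an active lane are prescribed by $y(a)$, so this is a request of width $h+j$. If $h=1$, the checkpoints become switches. Otherwise they are served by a child of level $h-1$. The largest width served by a unit is $\ell+(\ell-1)+\cdots+2=L-1$, so the assumption $j<L$ is maintained.

There are $\ell$ units, and the bounds on cost and degrees are immediate. No arc of a unit leaves one of its checkpoints. Hence a path can pass from a unit to its child but never to its parent, and the network is acyclic.

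Since $j<L$, all active lanes have the same last letter. Their checkpoints $zp^-$ are therefore distinct, and none of them is requested. This proves (A). The route of an active lane $p$ cannot leave the unit before it reaches a checkpoint $up^-$, and at that point it has length $\ell$. The checkpoint is closed unless $u=z$. This proves (B).
\end{proof}

A cycle can be steered both as it leaves its root and as it returns. This allows the level to double from child to parent. For later use, call a reader \emph{$\mu$-roomy} if
\begin{itemize}
\item $\ell\ge6\mu$, and all in-degrees and out-degrees are at most $D+1$;
\item every arc has length at least $\mu-1$; and
\item every arc $(v,w)$ shorter than $2\mu$ satisfies $\deg^+(v)\le2$ or $\deg^-(w)\le2$.
\end{itemize}

\begin{lemma}\label{lem:cycles}
Fix $k\ge2$. Let $L=\lceil\log_2k\rceil+1$, $n=L+k$ and $\ell\ge2k-1$. For every table one can build, in time polynomial in $D$ and $\ell$, a reader in cycle mode with cost $\OO(D^L)$ and with all in-degrees and out-degrees at most $D+1$. Moreover:
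\begin{enumerate}
\item if $\ell\ge2k$, all but $\OO(D^{L+1})$ of its arcs can be partitioned into $\OO(1)$ forests;
\item if $\ell=(2k+2)\mu$ for an integer $\mu$, it can be made $\mu$-roomy.
\end{enumerate}
\end{lemma}

\begin{proof}
All units have lanes $\Sigma^L$, so the top unit has level $k$. Again the port $pu$ is the leaf $\up{p,u}$. Consider a unit of level $h$ that serves a request of width $j$.

\textbf{Case $h\ge2$.} Lane $p$ gets a \emph{return tree} with vertices $[p,v]$ for $|v|\le h$ and arcs $[p,cv]\to[p,v]$. For $|v|=h$ the vertex $[p,v]$ is the port $pv$, and for $v$ empty it is the root. The other vertices are new. The standard route for $u$ visits the prefixes of $u$ in the out-tree and then its suffixes in the return tree. It has $2h$ arcs. There are two kinds of checkpoint sets.
\begin{itemize}
\item For $1\le i\le\lceil h/2\rceil$, take the vertices $\up{p,uc}$ with $|uc|=i$, named $cpu$. Request those with $p$ active, $u=z_{<i}$ and $c\ne z_i$.
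\item For $1\le i\le\lfloor h/2\rfloor$, take the vertices $[p,cv]$ with $|cv|=i$, named $cpv$. Request those for which $p$ is active and $v$ is a suffix of $z$, but $cv$ is not.
\end{itemize}
Each of these is a request of width $j+1$ on $\Sigma^{L+i}$. It is served by a child of level $i\le\lceil h/2\rceil<h$.

\textbf{Case $h=1$.} As in \Cref{lem:short}, the port $pc$ has an arc to a checkpoint $cp^-$. We request those with $p$ active and $c\ne z$, and the checkpoints become switches. For all $p$ and $c$, we add an arc from $cp^-$ to the root of lane $p$. The standard routes have three arcs.

A unit at depth $j$ serves a request of width $j$ and has level at most $\lceil k/2^j\rceil$. Units of level $1$ have no children, so $j\le\lceil\log_2k\rceil<L$ throughout. The bounds on cost and degrees follow.

In each unit, give the $i$-th arcs of all standard routes a common positive length, so that these lengths sum to $\ell$. This is possible below the top, where standard routes have at most $\max\{3,2k-2\}\le\ell$ arcs. In the top unit we first contract the ports if $\ell=2k-1$.

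\textbf{The network is in cycle mode.} A cycle inside one unit has length $\ell$ times its number of roots. Likewise, a nonempty walk inside one unit from a port to a port has length at least $\ell$. Suppose that a cycle uses arcs of several units, and take a deepest such unit. A maximal segment of the cycle in this unit begins and ends at vertices shared with the parent, that is, at ports. This segment alone has length at least $\ell$, so the cycle is longer than $\ell$.

\textbf{Conditions (A) and (B).} By the previous paragraph, every route lies in one unit, so it is idle or standard. For $h=1$ both conditions follow as in \Cref{lem:short}. For $h\ge2$, different lanes are disjoint, and the route for $z$ meets no requested checkpoint. This gives (A).

Suppose that an active lane uses the route for $u\ne z$. If $u$ and $z$ differ in the first $\lceil h/2\rceil$ positions, their first difference gives a closed checkpoint in the out-tree. Otherwise their last difference gives a closed checkpoint in the return tree. Both are impossible, which proves (B).

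\textbf{The additional claims.} If no ports are contracted, the out-trees of a unit form a forest, and so do its return trees. Idle routes and units of level $1$ have $\OO(D^{L+1})$ arcs in total. This proves the first claim.

For the second, give all arcs in units of level $1$ length at least $2\mu$. In any other unit, give length $2\mu$ to the arcs at its ports, and length at least $\mu$ to its remaining tree arcs. An arc shorter than $2\mu$ is then an out-tree arc whose head has in-degree at most $2$, or a return-tree arc whose tail has out-degree at most $2$.
\end{proof}

We can now show that both exponents in \Cref{thm:upper} are optimal.

\begin{theorem}\label{thm:lengths}
Assume \nocollapse. Fix $\ell_p$ and $\ell_c$ with $r\ge2$. For every $\eps\in(0,1)$ there is a $\delta>0$ such that \KE with these lengths has
\begin{enumerate}
\item no compression of size $\OO(t^{1+\delta}\Delta^{r-\eps})$, and
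\item no subgraph kernel with $\OO(t^{1+\delta}\Delta^{q-\eps})$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
If $r=\lceil\ell_c/2\rceil$, use \Cref{lem:cycles} with $\ell=\ell_c$ and $k=r$. Otherwise use \Cref{lem:short} with $\ell=\ell_p=r$. In both cases $n=L+r$, and \Cref{lem:compose} gives instances with $t=\tO(D^L)$ and $\Delta=\OO(D)$. For $\delta=\eps/(2L)$ we have
\[
t^{1+\delta}\Delta^{r-\eps}=\tO(D^{n-\eps/2}).
\]
The first statement follows from \Cref{lem:compose}.

For the second statement, note that $q\in\{r-1,r\}$. If $q=r-1$, then the output of the kernel has degree at most $\Delta$, and hence $\tO(D^{n-\eps/2})$ arcs. If $q=r$, then $\ell_c=2r$, and we used \Cref{lem:cycles} with $\ell=2k$. The readers are disjoint, so all but $\tO(D^{L+1})$ arcs of the instance lie in $\OO(1)$ forests. A subgraph with $m$ vertices therefore has $\OO(m)+\tO(D^{L+1})$ arcs. Since $L+1\le n-1$, the output again has $\tO(D^{n-\eps/2})$ arcs. In both cases it can be written in $\tO(D^{n-\eps/2})$ bits, contrary to \Cref{lem:compose}.
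\end{proof}

\subsection{Lower Bounds for Fixed Degree}

Long arcs leave room to replace vertices of high degree by trees, without changing any length.

\begin{lemma}\label{lem:degree}
Let $b\ge2$ be an integer with $b^{\mu-5}\ge D+2$. Suppose that the readers in \Cref{lem:compose} are $\mu$-roomy. Then the composed instance can be turned in polynomial time into an equivalent instance with maximum degree at most $b+1$ and with the same $B$, $\ell_p$, $\ell_c$ and $t$. In chain mode its graph is acyclic.
\end{lemma}

\begin{proof}
For an arc $(v,w)$ of the composed network, put $e^+=\lceil\log_b\deg^+(v)\rceil$ and $e^-=\lceil\log_b\deg^-(w)\rceil$. Both are at most $\mu-5$. If the arc is shorter than $2\mu$, it belongs to a reader and one of the two degrees is at most $3$, so one of $e^+,e^-$ is at most $2$. In every case the arc has length at least $e^++e^-+2$.

Replace each arc by its path. At each original vertex $v$, give the leaving arcs distinct codes of $e^+$ digits in base $b$. For $1\le i\le e^+$, merge the $i$-th inner vertices of those arcs whose codes agree in the first $i-1$ digits. Do the same for entering arcs, counting from the head. On every arc, an unmerged vertex separates the two merged parts. Original vertices now have degree at most $2$, and all other vertices have degree at most $b+1$.

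Each cycle of the new graph, and each path from a root, is the image of a cycle or path of the same length in the old graph. Disjoint images have disjoint preimages. So acyclicity is preserved, and a solution in the new graph gives one in the old graph. Conversely, if the old instance has a solution, then it has a tidy full packing by \Cref{lem:compose}. Its routes remain disjoint, because only arcs with a common tail or a common head were merged.
\end{proof}

For cycles, \Cref{lem:cycles} already has cost $D^{\OO(\log n)}$ for a table of $D^n$ entries, which is small enough to tolerate any polynomial in $t$. The cost in \Cref{lem:short} is far too high for that. To lower it, we must steer chains at intermediate vertices, where they might change units.

We prevent this by alternating between two kinds of units. A chain from a \emph{fast} unit that changes units runs out of graph before it reaches length $\ell$. A chain from a \emph{slow} unit that enters a child runs into a closed checkpoint.

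\begin{lemma}\label{lem:long}
Fix $g\ge3$ and let $n=g^2$. Let $\mu\ge2$ and $\ell\ge(n+6g)\mu$ be integers. For every table one can build, in time polynomial in $D$ and $\ell$, a $\mu$-roomy reader in chain mode with cost $\OO(D^{4g})$.
\end{lemma}

\begin{proof}
A unit at depth $j$ serves a request of width $j$ and has lanes $\Sigma^j$. Its level $h$ satisfies $2g<h\le n$. It is fast if $j$ is even and slow if $j$ is odd. In particular, the top unit is fast, has one lane, and has level $n$. In both kinds of unit, the port $pu$ is a new vertex with an arc from the leaf $\up{p,u}$.

\textbf{Fast units.} The out-tree arcs and the arcs into ports have length $\mu$. For $u\in\Sigma^h$, let $u^*$ be obtained by swapping the last two blocks of $g$ letters. We also denote the port $pu$ by $[p,u^*]$. Add new vertices $[p,v]$ for $h-2g<|v|<h$, and for each of them add the arcs $[p,vc]\to[p,v]$, $c\in\Sigma$, of length $2\mu$. We call this part the \emph{descent}.

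A vertex $[p,v]$ with $|v|=h-2g+1$ is at distance $(h+4g-1)\mu$ from the root. Give it an arc of length $\ell-(h+4g-1)\mu\ge(2g+1)\mu$ to a new end vertex. The standard route for $u$ thus visits the prefixes of $u$, the port $pu$, ever shorter prefixes of $u^*$, and an end vertex. The checkpoints are the vertices $\up{p,u}$ with $1\le|u|\le h-g$ and the vertices $[p,v]$ with $h-2g<|v|\le h-g$.

\textbf{Slow units.} Each port has an arc of length $2g\mu$ to a new end vertex, where its standard route ends. The tree arcs leaving a root have length $\ell-h(\mu-1)-2g\mu\ge4g\mu$. The other tree arcs and the arcs into ports have length $\mu-1$. The checkpoints are the vertices $\up{p,u}$ with $1\le|u|\le h$.

\textbf{Requests.} Group the checkpoints into sets by the length $i$ of their word, keeping the out-tree and the descent apart. Put $w=z$ in the out-tree and $w=z^*$ in the descent. The checkpoint with lane $p$ and word $vc$ is named $cpv$. It is requested if
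\begin{equation}\label{eq:request}
v=w_{<i}\qquad\text{and}\qquad(\text{$p$ is inactive or $c\ne w_i$}).
\end{equation}
This is a request of width $j+1$ on $\Sigma^{j+i}$. If $i-1\le2g$, the checkpoints become switches. Otherwise they are served by a child, which has level $i-1$ and key $w_{<i}$.

\textbf{Cost and degrees.} The level decreases from parent to child, and it decreases by more than $g$ below a fast unit. Hence every unit has depth $j<2g$. It has at most $D^{2g}$ lanes, and a set of checkpoints that become switches has $D^{j+i}\le D^{4g}$ vertices. So the cost is $\OO(D^{4g})$.

Attaching a child adds one entering and one leaving arc at a checkpoint, so all in-degrees and out-degrees are at most $D+1$. An arc shorter than $2\mu$ is either an out-tree arc, whose head has in-degree at most $2$, or an arc from a leaf to its port, whose tail has out-degree at most $2$. Thus the construction is $\mu$-roomy. Lanes of a unit are disjoint, so (A) follows from \eqref{eq:request}.

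\textbf{A potential.} For a vertex $x$ of a fast unit, let $\phi(x)$ be its distance from its root inside that unit. In a slow unit, put $\phi(\up{p,u})=|u|\mu$ for $|u|\ge1$, put $\phi=-\ell$ at roots, and put $\phi=\ell$ at end vertices and idle switches. These definitions agree on shared vertices, because the ports of a fast unit of level $i-1$ are at distance $i\mu$ from their roots.

The ports of a slow unit of level $h$ get their potential from its fast parent. There they are checkpoints with words of length $h+1$, so their potential lies between $(h+1)\mu$ and $(n+4g-1)\mu$.

We have $\phi\le\ell$ everywhere. Along an arc of a fast unit, $\phi$ increases by exactly the length of the arc. Along an arc of a slow unit, it increases by strictly more than the length:
\begin{itemize}
\item on an arc leaving a root, the increase exceeds $\ell$;
\item on any other tree arc, or an arc into a port, it is at least $\mu>\mu-1$;
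\item on an arc from a port to an end vertex, it is at least $\ell-(n+4g-1)\mu>2g\mu$.
\end{itemize}
In particular, the network is acyclic. No arc enters a root, so it is in chain mode.

\textbf{Condition (B) for a fast unit.} Take the route of an active lane $p$. If it stops inside an arc, extend it to the head of that arc. We get a path of length at least $\ell$ from potential $0$ to potential at most $\ell$. So its length is exactly $\ell$, and it uses no arc of a slow unit. Distinct fast units are disjoint, so it is the standard route for some $u$.

If $u$ and $z$ differ in the first $h-g$ positions, their first difference gives a closed checkpoint in the out-tree. If they differ only in the last $g$ positions, then $u^*$ and $z^*$ first differ at a position $i$ with $h-2g<i\le h-g$. The route then contains the closed checkpoint $[p,u^*_{\le i}]$. Hence $u=z$.

\textbf{Condition (B) for a slow unit.} Let $p$ be an active lane. Its route starts with a tree arc, which has length less than $\ell$. All heads of such arcs other than $\up{p,z_1}$ are closed, so the route reaches $\up{p,z_1}$. Suppose that it has followed the out-tree to $x=\up{p,z_{\le i}}$, where $1\le i\le h$. Its remaining length is more than $2g\mu$.

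If $x$ is a switch, all arcs leaving $x$ belong to the slow unit. Otherwise $x$ is a port of a fast child $F$, and one further arc leads into the descent of $F$. The unit $F$ has level $h'=i-1$ and key $z'=z_{<i}$, and $x$ is its port $p'z'$ in lane $p'=z_ip$. By \eqref{eq:request}, $x$ is not requested, so $p'$ is inactive in $F$.

The first $g-1$ vertices after $x$ in the descent are neither ports nor checkpoints, so each has a single leaving arc. A route entering the descent would therefore arrive, after length $2g\mu$, at
\[
[p',(z')^*_{\le h'-g}].
\]
This is a checkpoint of $F$, and \eqref{eq:request} requests it because $p'$ is inactive. So it is closed, and our route cannot enter the descent.

Thus the route continues in the slow unit. If $i<h$, it reaches $\up{p,z_{\le i+1}}$, since the other children of $x$ are closed. If $i=h$, it reaches the port $pz$. This proves (B), and \Cref{lem:units} completes the proof.
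\end{proof}

We now show that the base $\Delta-1$ in \Cref{thm:upper} is optimal, whatever polynomial in $t$ is allowed.

\begin{theorem}\label{thm:degree}
Assume \nocollapse. Fix $\Delta\ge3$, $d\ge1$ and $\eps\in(0,1)$. On graphs of maximum degree at most $\Delta$, with the lengths in the input, \KE has no compression of size $\OO(t^d(\Delta-1-\eps)^r)$. This holds under each of the following restrictions:
\begin{enumerate}
\item the graph is acyclic and $\ell_c=\ell_p$, so that $r=\ell_p$;
\item there are no altruistic vertices and $\ell_p=0$, so that $r=\lceil\ell_c/2\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b=\Delta-1$ and write $b-\eps=b^{1-\eta}$ with $0<\eta<1$. Let $\mu=\lceil\log_b(D+2)\rceil+5$. Then $\mu=\OO(\log D)$ and $b^\mu=\OO(D)$. By \Cref{lem:compose,lem:degree}, $\mu$-roomy readers give composed instances of maximum degree at most $\Delta$.

For the first restriction, use \Cref{lem:long} with $r=\ell=(g^2+6g)\mu$. The compression has size
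\[
\tO\bigl(D^{4gd+(1-\eta)(g^2+6g)}\bigr).
\]
For a large enough constant $g$, the exponent is smaller than $n=g^2$.

For the second restriction, use \Cref{lem:cycles} with $\ell=(2k+2)\mu$, so that $r=(k+1)\mu$. The compression has size
\[
\tO\bigl(D^{Ld+(1-\eta)(k+1)}\bigr).
\]
Since $L=\lceil\log_2k\rceil+1$, for a large enough constant $k$ the exponent is smaller than $n=L+k$. In both cases \Cref{lem:compose} gives \collapse.
\end{proof}

When $\ell_p=\ell_c$, every polynomial in $t+\ell_p+\ell_c$ is $\OO(t^d(3/2)^r)$ for some $d$. Taking $\Delta=3$ gives the following.

\begin{corollary}\label{cor:equal}
Unless \collapse, \KE has no polynomial kernel parameterized by $t+\ell_p+\ell_c$, even if $\ell_p=\ell_c$ and the graph is acyclic with maximum degree at most three.
\end{corollary}

The same readers show that, for large fixed lengths, a higher power of $t$ does little to reduce the exponent of $\Delta$.

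\begin{theorem}\label{thm:power}
Assume \nocollapse. For all $d\ge1$ and $\eps\in(0,1)$ there is an $r_0$ such that, for all fixed $\ell_p,\ell_c$ with $r\ge r_0$, \KE has no compression of size $\OO(t^d\Delta^{(1-\eps)r})$.
\end{theorem}

\begin{proof}
If $r=\lceil\ell_c/2\rceil$, use \Cref{lem:cycles} with $\ell=\ell_c$ and $k=r$. The compression has size $\tO(D^{Ld+(1-\eps)r})$, and for large $r$ the exponent is smaller than $n=L+r$.

Otherwise $r=\ell_p$. Choose $g\ge3$ with $4gd+(1-\eps/2)(g^2+6g)<g^2$, and put $\mu=\lfloor r/(g^2+6g)\rfloor$. For large $r$ we have $\mu>5$ and
\[
\frac{(1-\eps)r}{\mu-5}\le(1-\eps/2)(g^2+6g).
\]
Use \Cref{lem:long} with $\ell=r$, and \Cref{lem:degree} with $b=\lceil(D+2)^{1/(\mu-5)}\rceil$. The composed instances have $t=\tO(D^{4g})$ and $\Delta=\OO(D^{1/(\mu-5)})$. By the choice of $g$, the compression has size $\tO(D^{n-\gamma})$ for some $\gamma>0$. In both cases \Cref{lem:compose} applies.
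\end{proof}

\section{Conclusion and Open Questions}

Assuming \nocollapse, we have determined how kernels for \KE that are linear in $t$ must depend on the maximum degree. For fixed lengths with $r\ge2$, the optimal exponent of $\Delta$ is $r$ for the number of arcs, and $q$ for the number of vertices of a subgraph kernel. For fixed $\Delta\ge3$, the optimal base of the dependence on $r$ is $\Delta-1$, even if any polynomial in $t$ is allowed.

Three questions remain. First, for given small lengths, which pairs $(d,e)$ admit a compression of size $\OO(t^d\Delta^e)$? \Cref{thm:lengths} treats $d$ close to $1$, and \Cref{thm:power} treats large lengths. Second, our bound on vertices concerns subgraph kernels. A kernel that adds arcs might store the same information on fewer vertices, and we do not know whether this is possible. Third, several lower bounds for packing problems are now known under the weaker hypothesis $\mathsf{NP}\ne\mathsf{coNP}$~\cite{Weak26}. It would be interesting to obtain ours under that hypothesis too.

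\end{document}
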